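# Robust PCA in Polynomial Time: The Optimal Breakdown Point and List Decoding Beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust PCA asks for an $n\times n$ matrix of rank $r$, given a copy in which some entries have been overwritten. When an adversary picks those entries, the standard guarantees allow a fraction $O(1/r)$ of each row and column. For random singular subspaces, however, the natural statistical obstruction appears only at $1/4$. We close this gap. For every $\beta<1/4$, a polynomial-time algorithm corrects a fraction $\beta$ of adaptively chosen errors in every row and column, for arbitrary singular values and all ranks up to $n^{c}$, where $c=c(\beta)>0$. Its error is proportional to the inlier noise. We also find the sharp threshold for unequal row and column rates and for missing entries. In the high-outlier regime, where only a quasirandom fraction $\alpha$ of the entries is correct, we compute $\lfloor 1/\alpha\rfloor$ candidates per entry, and for almost all entries one candidate is accurate. This list size is optimal. Both results follow from a structure theorem for moment relaxations, which we prove by a limiting argument.

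## 1 Introduction

Robust principal component analysis (PCA) is the task of recovering a low-rank matrix when some of its entries are grossly wrong. It models collaborative filtering with manipulated ratings, background subtraction, and learning with latent variables [1, 3]. The unknown is a matrix $L^\star\in\mathbb R^{n\times n}$ of rank at most $r$, and the data satisfy

$$|Y_{ij}-L^\star_{ij}|\le\sigma\qquad\text{for }(i,j)\in\mathcal I,\tag{1}$$

where $\mathcal I$ is an unknown set of *inliers*. Every other entry is either missing or an arbitrary *outlier*. We ask how large a fraction $\beta$ of every row and column can be outliers.

**Random outlier locations.** If the locations are uniformly random, a convex program tolerates a constant $\beta$ [1]. If the signs of the errors are also random, $\beta$ can be close to one [2].

**Adversarial outlier locations.** For arbitrary locations, the published guarantees we know of require $\beta=O(1/r)$ [3–8]. Hsu, Kakade, and Zhang [4] note that their analysis loses this factor even for uniformly random singular subspaces. They pose the open problem of narrowing the gap through other deterministic conditions.

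**The statistical limit.** Flipping the signs of half the rows and half the columns preserves the law of a random low-rank matrix and changes half of each row and column. An adversary with $\beta=1/4$ can present a matrix midway between the two. The breakdown point is therefore at most $1/4$.

**Contribution.** We show that this limit is attained in polynomial time, even at polynomially large rank. Our deterministic condition is that the singular subspaces have bases with nearly Gaussian low-degree moments. Random subspaces of dimension at most $n^{c}$ satisfy it. Under this condition we prove two results.

1. Recovery is possible for every $\beta<1/4$ (Theorem 5). With different row and column rates, it suffices that one is below $1/4$ and the other below $1/2$. This region is sharp, as is its extension to missing entries (Proposition 4).
2. If the inliers contain a quasirandom set of any constant density $\alpha$, then almost all entries can be list-decoded with the optimal list size $\lfloor1/\alpha\rfloor$ (Theorem 7).

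The main step concerns the difference of two candidate solutions. We show that if three corners of a typical $2\times2$ submatrix vanish, then so does the fourth, and that a relaxation of dimension-independent degree respects this rule (Theorem 6). The proof uses compactness, so it gives no explicit value for $c$ or for the exponent of the running time.

**Paper structure.** Sections 2 and 3 cover related work and examples. Section 4 gives preliminaries, and Section 5 states the problems. Sections 6 and 7 treat low and high outlier rates. Sections 8 and 9 discuss open problems and conclude. The longer proofs are in the appendices.

## 2 Related Work

**Low-rank plus sparse decomposition.** Deterministic guarantees are known for the convex program $\min\{\|L\|_*+\lambda\|S\|_1:L+S=Y\}$ [3–5] and for non-convex methods [6–8]. They assume incoherence, under which order $1/r$ is the best possible rate.

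Stronger assumptions cannot bring the convex program to a constant rate. Let $L^\star$ have rank $r$ and singular vectors $U,V$, and let the errors form an $m\times m$ block of ones. If the true decomposition is optimal, comparison with $(Y,0)$ gives $\lambda\le1/m$. Moving a small multiple of $UV^\top$ from $L$ to $S$ gives $\lambda\ge\sqrt r/n$. Hence $m/n\le1/\sqrt r$.

**Moment relaxations in robust statistics.** Karmalkar, Klivans, and Kothari [11] and Raghavendra and Yau [12] introduced certifiable anti-concentration, together with objectives that spread a relaxation over all plausible inlier sets. Carlone [13] extended that analysis to bounded-residual consensus constraints over non-convex domains. Bakshi and Kothari [14] used anti-concentration for subspace recovery. Our residual constraints, Lemma C.1, and the objective of Algorithm 2 follow these works. Their guarantees do not apply directly, because a nonzero difference of low-rank matrices can vanish on almost all entries.

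**Other techniques.** Locating relevant directions through Hermite moment tensors is an idea from agnostic learning [15]. Our comparison of rows along a circle resembles correlated-agreement arguments for codes [16]. Lovász and Szegedy [17] used limit objects to obtain sum-of-squares certificates for graph inequalities.

## 3 Motivating Problems

Write $\mathrm{av}_i$ for the average over $i\in[n]$, and let $g\sim N(0,I_r)$.

**Definition 1 (Design).** Vectors $u_1,\dots,u_n\in\mathbb R^r$ form a *$(t,\xi)$-design* if $|\mathrm{av}_i\,\chi(u_i)-\mathbb E\chi(g)|\le\xi$ for every monomial $\chi$ of degree at most $t$. We set $\xi_t=(2r)^{-t}$.

**Assumption 2 (Gaussian moments up to degree $t$).** We have $L^\star_{ij}=u_i^{\star\top}M^\star v^\star_j$, where $(u_i^\star)$ and $(v_j^\star)$ are $(t,\xi_t/2)$-designs and $M^\star\in\mathbb R^{r\times r}$ is arbitrary.

**Example 1 (Random singular subspaces).** Suppose the column space and the row space of $L^\star$ are each uniformly distributed, as in the random orthogonal model [9]. Each can be realized inside the span of an $n\times r$ standard Gaussian matrix. There are at most $(2r)^t$ monomials, each of variance at most $(2t)^t$. By Chebyshev's inequality, Assumption 2 fails with probability at most $8(2t)^t(2r)^{3t}/n$. For fixed $t$, this tends to zero whenever $r\le n^{1/(4t)}$.

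**Example 2 (Entries missing not at random).** A user may withhold a rating because of its value. We therefore allow the set of missing entries to depend on $L^\star$.

**Example 3 (Mixture matrix completion [10]).** Each entry is copied from one of $K$ low-rank matrices, as when several people share an account. If the choices are uniform, each matrix has inlier rate $1/K$.

## 4 Preliminaries on Moment Relaxations and Their Limits

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector, matrix, or tensor. For $n\times n$ matrices, $\|X\|^2=\mathrm{av}_{ij}X_{ij}^2$. The symmetric Hermite tensors $H_l$ are defined by
$$e^{\langle c,v\rangle-|c|^2/2}=\sum_l\langle H_l(v),c^{\otimes l}\rangle/l!.$$
They satisfy $\mathbb E\langle H_l(g),T\rangle^2\le l!\,|T|^2$.

### 4.1 Pseudo-expectations and Sum-of-Squares Proofs

Let $t$ be even. A degree-$t$ *pseudo-expectation* $\tilde{\mathbb E}$ is a linear functional on polynomials of degree at most $t$, with $\tilde{\mathbb E}1=1$. It *satisfies* constraints $f_1\ge0,f_2\ge0,\dots$ if it is nonnegative on every term $h^2f_{s_1}\cdots f_{s_k}$ of degree at most $t$, including the case $k=0$. Finding one is a semidefinite program.

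An inequality has a *sum-of-squares (sos) proof* if the difference of its sides is a sum of such terms. We use the standard sos proofs of Cauchy–Schwarz, of Jensen's inequality for powers of sos polynomials, and of univariate inequalities on a line or half-line. We also use $\tilde{\mathbb E}[fh]^2\le\tilde{\mathbb E}[f^2]\,\tilde{\mathbb E}[h^2]$.

### 4.2 Limit Arrays

**Fact 3 (Moment problem [18], [19, Ch. 14]).** Let $\Lambda$ be a linear functional on polynomials in countably many variables, with $\Lambda[1]=1$ and $\Lambda[h^2]\ge0$. Suppose each variable $x$ is *subexponential*, meaning $\Lambda[x^{2k}]\le(C_xk)^{2k}$ for all $k$. Then $\Lambda$ is the expectation under a unique probability measure, and polynomials are dense in its $L^p$ space for every $p<\infty$.

For finitely many variables, existence and uniqueness are Nussbaum's theorem, and density follows from the existence of exponential moments. Kolmogorov's extension theorem gives the countable case.

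Our proofs consider sequences of degree-$t$ pseudo-expectations with $t\to\infty$, in which $n$ and $r$ may vary freely. All polynomials we evaluate have degree bounded independently of $t$. For such a sequence we use two terms.

- A family $(u_i)$ is a *design* if it is a numerical $(t,\xi_t)$-design, or if it consists of variables for which $\tilde{\mathbb E}$ satisfies the corresponding inequalities.
- A family $(a_j)$ of vectors of polynomials is *light* if, for some $K$ and all $k$, $\limsup_t\tilde{\mathbb E}\,\mathrm{av}_j|a_j|^{2k}\le(Kk)^k$.

Draw independent uniform indices $I_1,I_2,\dots$ and $J_1,J_2,\dots$, and let $\Lambda$ be the average of $\tilde{\mathbb E}$ over them. Let $X$ be a matrix of polynomials such that $X_{I_1J_1}$ is subexponential in the limit. Along a subsequence, all mixed $\Lambda$-moments of the $X_{I_iJ_j}$ converge. By Fact 3, the limits are the moments of a random array $(\hat X_{ij})_{i,j\ge1}$, which we call a *limit array*. Its law is invariant under permutations of rows and of columns. The construction applies jointly to several matrices.

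## 5 Problem Statement

The input consists of $Y$ on an observed set $\Omega\supseteq\mathcal I$, the parameter $r$, a noise bound $\sigma>0$, and a bound $R\ge\|L^\star\|$. The adversary sees $L^\star$ before choosing $\Omega$, $\mathcal I$, the noise, and the outliers.

**Problem 1 (Low outlier rates).** Each row has at most $\beta_1n$ outliers and each column at most $\beta_2n$. Each row and column has at most $\delta n$ missing entries. Estimate $L^\star$.

**Problem 2 (High outlier rates).** The inliers have density $\alpha$, which may be far below $1/2$. Output a short list of candidates for each entry of $L^\star$.

Both algorithms use variables $u_i,v_j\in\mathbb R^r$, $M\in\mathbb R^{r\times r}$, and weights $w_{ij}$ for $(i,j)\in\Omega$. Put $w_{ij}=0$ outside $\Omega$, and write $L_{ij}=u_i^\top Mv_j$. At scale $\Delta$ the constraints are

$$\mathcal A(\Delta)=\left\{\begin{array}{l}(u_i)\text{ and }(v_j)\text{ are }(t,\xi_t)\text{-designs},\qquad |M|^2\le16R^2,\\[2pt] 0\le w_{ij}\le1,\qquad w_{ij}(Y_{ij}-L_{ij})^2\le\Delta^2/t\quad\text{on }\Omega\end{array}\right\}.$$

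The second-moment matrix of a design is at least $I/2$, so $|M^\star|\le2R$.

## 6 Guarantees for Low Outlier Rates

Set $p_k=1-2\beta_k-\delta$. Two admissible inlier sets share at least a fraction $p_1$ of each row and $p_2$ of each column. The condition for recovery is

$$\min(p_1,p_2)>0\qquad\text{and}\qquad\max(p_1,p_2)>\tfrac12.\tag{2}$$

For $\beta_1=\beta_2=\beta$ and $\delta=0$, it reads $\beta<1/4$.

### 6.1 The Statistical Limit

> **Proposition 4 (Impossibility).** Let $\beta_1,\beta_2>0$, and suppose $\min(p_1,p_2)<0$ or $\max(p_1,p_2)<1/2$. Let $n$ be large and even, and let $L^\star=UV^\top$ with independent standard Gaussian $n\times r$ factors. For every estimator, some adversary prevents exact recovery with probability at least $1/2$, even without noise.

*Proof.* Suppose $\max(p_1,p_2)<1/2$. Obtain $L'$ by flipping the signs of half the rows and half the columns. The changed positions form $n/2$ perfect matchings. Erase at most $\delta n$ of these matchings, and split the rest into two groups of size at most $\min(\beta_1,\beta_2)n$. Show $L^\star$ on one group and $L'$ on the other. The result is a legal input for both matrices, which are distinct and have the same law.

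If $p_1<0$, flip a single row and split its entries in the same way. If $p_2<0$, use a column. ∎

### 6.2 Recovery up to the Limit

Assume (2), and fix $\gamma>0$ so small that $p_k'=p_k-\gamma$ also satisfy (2).

**Algorithm 1 (Consensus relaxation with a shrinking trust region).**

1. Set $\bar L=0$ and $\Delta=2R$.
2. While $\Delta\ge2\sqrt t\,\sigma$, find a degree-$t$ pseudo-expectation satisfying $\mathcal A(\Delta)$, the constraint $\|L-\bar L\|^2\le\Delta^2$, and, for all rows and columns,
$$\sum_{j:(i,j)\in\Omega}(1-w_{ij})\le(\beta_1+\gamma)n,\qquad\sum_{i:(i,j)\in\Omega}(1-w_{ij})\le(\beta_2+\gamma)n.$$
Then set $\bar L\leftarrow\tilde{\mathbb E}L$ and $\Delta\leftarrow\Delta/2$.
3. Return $\bar L$.

> **Theorem 5 (Low-outlier case).** Fix rates satisfying (2). Every sufficiently large even $t$, depending only on these rates, has the following property. For all $n$ and $r$, and every instance of Problem 1 satisfying Assumption 2, Algorithm 1 returns $\bar L$ with
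> $$\|\bar L-L^\star\|\le\sqrt t\,\sigma.$$
> Its running time is $n^{O(t)}$ times a polynomial in the input length and $\log(R/\sigma)$.

By Example 1, the theorem covers random singular subspaces of rank up to $n^{1/(4t)}$, with no dependence on the condition number. For noiseless data any $\sigma>0$ is valid, so each further bit of accuracy costs one iteration. With no outliers, the theorem completes the matrix after adaptive deletion of any fraction $\delta<1/2$ of each row and column.

*Remark (Numerical precision).* All variables are explicitly bounded. In both algorithms, the true solution satisfies every constraint other than $0\le w\le1$ with slack. The solution set therefore contains a box whose side length has polynomially many bits, and the moment vectors of distributions on that box contain a ball of the same kind. Thus the ellipsoid method returns an exactly feasible pseudo-expectation. The proofs leave room for rounding errors in the remaining steps.

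### 6.3 The Structure of Zeros

The difference of two candidates has the form $\langle u_i,a_j\rangle-\langle b_i,v_j\rangle$. The next result describes where such a matrix can vanish.

> **Theorem 6 (Three zeros force the fourth).** Consider a sequence of pseudo-expectations with $t\to\infty$. Let $(u_i),(v_j)$ be designs, let $(a_j),(b_i)$ be light, and put $D_{ij}=\langle u_i,a_j\rangle-\langle b_i,v_j\rangle$. In every limit array, almost surely,
> $$\hat D_{12}=\hat D_{22}=\hat D_{21}=0\quad\Longrightarrow\quad\hat D_{11}=0.$$

Under (2), every position is the fourth corner of a constant fraction of rectangles whose other corners are common inliers. This gives Theorem 5 (Appendix C).

To prove Theorem 6, we would like to compare rows whose vectors $u_i$ lie in a common plane. Among $\mathrm{poly}(r)$ Gaussian vectors, no three are close to linearly dependent. Appendix B therefore introduces virtual rows and shows that they inherit the agreement patterns of real rows.

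## 7 Guarantees for High Outlier Rates

Beyond the breakdown point, the adversary can offer several versions of each row, and these can be combined in exponentially many ways. We therefore list-decode entries rather than whole matrices. Some assumption on the inlier locations is also needed, since block-diagonal inliers leave the other blocks undetermined.

We use quasirandomness, measured by
$$\Box(X)=\mathrm{av}_{i,i',j,j'}X_{ij}X_{ij'}X_{i'j}X_{i'j'}.$$
If $w^\star$ is the indicator of a random set of density $\alpha$, then $\mathbb E\,\Box(w^\star-\alpha)=O(1/n)$.

**Algorithm 2 (Entrywise list decoding).** Given $\alpha,\eta\in(0,1)$, set $\ell=\lfloor1/\alpha\rfloor$ and $\tau=\alpha\eta/10$.

1. Over degree-$t$ pseudo-expectations satisfying $\mathcal A(R)$ and $\Box(w-\alpha)\le2/t$, maximize $\mathrm{av}_{ij}\min(\tau,\tilde{\mathbb E}w_{ij})$ to within $\tau^2$.
2. For each entry, use Gaussian quadrature to find a distribution $\nu_{ij}$ on $\mathbb R$ with moments $\tilde{\mathbb E}L_{ij}^k$ for $k\le t/4$.
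3. Output $\ell$ points that maximize the $\nu_{ij}$-mass within distance $\eta R/2$ of them. This is a one-dimensional dynamic program.

> **Theorem 7 (High-outlier case).** Fix $\alpha,\eta\in(0,1)$. Every sufficiently large even $t$ has the following property. Suppose Assumption 2 holds, $\sigma\le R/(2\sqrt t)$, and $\mathcal I$ contains a set whose indicator $w^\star$ satisfies $\Box(w^\star-\alpha)\le1/t$. Then Algorithm 2 runs in polynomial time and returns lists of size $\lfloor1/\alpha\rfloor$. For all but $\eta n^2$ entries, the list contains a value within $\eta R$ of $L^\star_{ij}$.

The guarantee includes unobserved entries, and the list size does not depend on $\eta$. In Example 3, taking $\alpha=1/K$ recovers the $K$ values at almost every entry.

The same example shows that the list size is optimal. Mix $\ell$ independent Gaussian-factor matrices, and let $\eta$ be small. At most entries their values are pairwise more than $2\eta R$ apart. Lists of size $\ell-1$ must then miss one of the matrices on about a $1/\ell$ fraction of the entries.

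## 8 Extensions and Open Problems

**The rank exponent.** An explicit bound on $t$ is the most immediate open question. Some polynomial restriction on the rank is probably necessary. Split a randomly rotated Gaussian basis with a planted sparse vector $(z_1,z_2)$ into halves $W_1,W_2$. Then $W_1W_2^\top$ is a Gaussian-factor matrix plus the sparse matrix $z_1z_2^\top$, so robust PCA would recover the planted vector. At constant density, this is conjectured to be hard once $r$ exceeds $\sqrt n$ by a polylogarithmic factor [20].

**Other models.** The proof of Theorem 6 uses the rotation invariance of the Gaussian, so other factor distributions need a new argument. We also leave open a vanishing fraction of observed entries, and noise-proportional accuracy in Theorem 7.

## 9 Conclusions

For random singular subspaces of rank up to a small power of $n$, efficient algorithms for robust PCA reach the statistical breakdown point $1/4$. Beyond it, they achieve the optimal entrywise list size for quasirandom inliers. Both facts hold because two candidate solutions agree, in the limit, only on disjoint rectangles.

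## Appendix A. Sum-of-Squares Facts about Designs

Throughout the appendices, $o(1)$ refers to $t\to\infty$ and is uniform in $n$ and $r$.

**Lemma A.1.** Let $(u_i)$ be a design and fix $k,l$. For large $t$, the following have sos proofs of bounded degree in indeterminates $x,B,\phi$.

(a) $\pm\big(\mathrm{av}_i\langle u_i,x\rangle^{2k}-(2k-1)!!\,|x|^{2k}\big)\le o(1)|x|^{2k}$.

(b) $\mathrm{av}_i|B^\top u_i|^{2k}\le(2k)^k|B|^{2k}$. The same holds for a standard Gaussian vector.

(c) $|\mathrm{av}_i\phi_iH_l(u_i)|^2\le(l!+1)\,\mathrm{av}_i\phi_i^2$.

(d) $\big(\mathrm{av}_i\langle u_i,x\rangle^k-\mathbb E\langle g,x\rangle^k\big)^2\le o(1)|x|^{2k}$.

*Proof.* Let $\psi(u)$ be $u^{\otimes k}$ or $H_l(u)$. Each entry $e$ of $\mathrm{av}_i\psi(u_i)\psi(u_i)^\top-\mathbb E\psi(g)\psi(g)^\top$ satisfies $\pm e\le\xi'$ with $\xi'=O(\xi_t)$. Apply the identity
$$(\xi'\pm e)(x+x')^2+(\xi'\mp e)(x-x')^2=2\xi'(x^2+x'^2)\pm4exx'$$
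to each entry. Since $r^{O(1)}\xi_t=o(1)$, we get
$$\pm\big(\mathrm{av}_i\langle T,\psi(u_i)\rangle^2-\mathbb E\langle T,\psi(g)\rangle^2\big)\le o(1)|T|^2.\tag{3}$$
Taking $T=x^{\otimes k}$ gives (a).

For (b), sum (3) over the columns $T$ of $B^{\otimes k}$. By Wick's formula, $\mathbb E|B^\top g|^{2k}$ is a sum of $(2k-1)!!$ products of traces $\mathrm{tr}(BB^\top)^e$, with exponents adding to $k$. Each trace is the squared norm of a product of $e$ copies of $B$ or $B^\top$. By Cauchy–Schwarz it is at most $|B|^{2e}$.

For (c), put $T=\mathrm{av}_i\phi_iH_l(u_i)$ and $C=l!+1$. By (3),
$$2|T|^2\le C\,\mathrm{av}_i\phi_i^2+C^{-1}\mathrm{av}_i\langle T,H_l(u_i)\rangle^2\le C\,\mathrm{av}_i\phi_i^2+|T|^2.$$
Finally, Cauchy–Schwarz bounds the left side of (d) by $r^k\xi_t^2|x|^{2k}$. ∎

By (b), the inner product of a light vector with an independently indexed design vector is subexponential. In particular, the limit arrays in Theorem 6 exist.

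## Appendix B. Proof of Theorem 6: Three Zeros Force the Fourth

We show that the zero sets of two rows of $\hat D$ are almost surely equal or disjoint. In this appendix, $\Lambda$ also averages over auxiliary independent Gaussian vectors.

**Step 1: Virtual rows.** Let $\Theta\subset[0,\pi/2]$ be countably infinite and contain both endpoints. For $\theta\in\Theta$, put
$$u_\theta=\cos\theta\,u_{I_1}+\sin\theta\,u_{I_2},\qquad y_\theta(j)=\langle u_\theta,a_j\rangle.$$

**Lemma B.1.** Let $F$ be a polynomial in the coordinates of $u_{I_1},u_{I_2}$, of finitely many $a_{J_s},v_{J_s}$, and of auxiliary Gaussians. Suppose $F$ has bounded degree and its absolute coefficients sum to at most $(2r)^{O(1)}$. Replacing $u_{I_1},u_{I_2}$ by independent standard Gaussians changes $\Lambda[F]$ by $o(1)$.

*Proof.* Consider a monomial $\chi(u_{I_1})F'$, where $F'$ does not involve $I_1$. Replacing $u_{I_1}$ changes its value by $\Lambda[eF']$, with $e=\mathrm{av}_i\chi(u_i)-\mathbb E\chi(g)$. The design constraints give $\Lambda[e^2]\le\xi_t^2$. Each coordinate has bounded moments, so repeated Cauchy–Schwarz gives $\Lambda[F'^2]=O(1)$. The total change is at most $(2r)^{O(1)}\xi_t=o(1)$. Then replace $u_{I_2}$ in the same way. ∎

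The lemma also covers expressions containing column averages, since each average can be written with a fresh index $J_s$.

Pass to a subsequence on which the moments of $y_0(J_1)$ converge to those of a law $\nu$. By Lemma B.1 and rotation invariance, every $y_\theta(J_1)$ has the same limit.

**Step 2: Probe vectors.** Let $\mathcal F$ consist of the functions $\cos(\lambda y)$ and $\sin(\lambda y)$ with $\lambda$ rational. By Fact 3, for each $f\in\mathcal F$ and each $m$ there is a polynomial $f_m$ with $\|f_m-f\|_{L^m(\nu)}\le1/m$. For $l\ge0$ and $k\ge1$, define
$$\phi_{\theta,f}(j)=f_m(y_\theta(j)),\qquad T_{\theta,f,l}=\mathrm{av}_j\,\phi_{\theta,f}(j)H_{l+1}(v_j),\qquad\zeta_{\theta,f,l,k}=T_{\theta,f,l}\,g_{\theta,f,l,k}.$$
Here $T_{\theta,f,l}$ is viewed as an $r\times r^l$ matrix, and the $g_{\theta,f,l,k}\in\mathbb R^{r^l}$ are independent standard Gaussians. We call the vectors $\zeta_{\theta,f,l,k}$ the *probes* of $\theta$. They depend on $I_1,I_2$ only through $u_\theta$.

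Write $\mathrm{Lim}$ for the limit $t\to\infty$ followed by $m\to\infty$, along subsequences chosen by diagonalization. Lemma A.1(c) and Jensen's inequality give
$$\mathrm{Lim}\,\Lambda|T_{\theta,f,l}|^{2p}\le C_l^p\,\mathrm{Lim}\,\Lambda[\phi_{\theta,f}(J_1)^{2p}]\le C_l^p.$$
By Lemma A.1(b), each probe then satisfies $\mathrm{Lim}\,\Lambda|\zeta|^{2p}\le(2pC_l)^p$.

**Step 3: The limiting column distribution.** Let $\mathcal C$ be the set of finite rational combinations of $b_{I_1}$, $b_{I_2}$, and all probes. For $c\in\mathcal C$, put $G_c(j)=\langle c,v_j\rangle$. The *profile* of column $j$ is the countable vector
$$\Xi(j)=\big(y_\theta(j),\ \phi_{\theta,f}(j),\ G_c(j)\big)_{\theta,f,c}.$$
All its coordinates are subexponential under $\mathrm{Lim}\,\Lambda$. By Fact 3, the limiting moments of $\Xi(J_1),\Xi(J_2),\dots$ define an exchangeable random sequence $\Xi_1,\Xi_2,\dots$. By de Finetti's theorem, it is i.i.d. given a random probability measure $\mu$.

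We regard $y_\theta$, $\phi_{\theta,f}$, and $G_c$ as coordinate functions, and write $\mu(P)=\int P\,d\mu$. For a polynomial $h$ in finitely many profiles and polynomials $P_s$ in one profile,
$$\mathbb E\Big[h\prod_s\mu(P_s)\Big]=\mathrm{Lim}\,\Lambda\Big[h\prod_s\mathrm{av}_jP_s(\Xi(j))\Big].\tag{4}$$
Indeed, both sides are computed by evaluating each $P_s$ on a fresh column. By Lemma A.1(d), polarization, and Cauchy–Schwarz, we may interchange $\mathrm{av}_jG_c(j)G_{c'}(j)$ and $\langle c,c'\rangle$ on the right side.

The following hold almost surely.

- Linear relations among the coordinates persist. In particular, $y_\theta=\cos\theta\,y_0+\sin\theta\,y_{\pi/2}$.
- We have $\phi_{\theta,f}=f(y_\theta)$, because $\mathbb E\,\mu\big((\phi_{\theta,f}-f_{m'}(y_\theta))^2\big)=\|f-f_{m'}\|^2_{L^2(\nu)}$ tends to zero as $m'\to\infty$.
- Each $G_c$ is a centered Gaussian under $\mu$. Indeed, by (4) and Lemma A.1(d), each moment of $G_c$ differs from the corresponding moment of $N(0,\mu(G_c^2))$ by a random variable of mean square zero.

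Let $\mathcal G$ be the closed span of all $G_c$ in $L^2(\mu)$. Its elements are centered Gaussians, so **a nonzero element of $\mathcal G$ has no atoms**. Let $\mathcal G_\theta$ be the closed span of the $G_\zeta$ over the probes $\zeta$ of $\theta$, and let $\Pi_\theta$ be the orthogonal projection onto it.

**Step 4: The probes capture every linear fit.**

**Lemma B.2.** Almost surely, for every $\theta$, each $G\in\mathcal G$ with $\mu(y_\theta=G)>0$ lies in $\mathcal G_\theta$.

*Proof.* Fix $\theta,f,l$ and $c,c'\in\mathcal C$. Abbreviate $T=T_{\theta,f,l}$ and $\zeta_k=\zeta_{\theta,f,l,k}$, and put
$$A=c^\top T\,c'^{\otimes l},\qquad Q_N=\frac1N\sum_{N<k\le2N}\langle c,\zeta_k\rangle^2.$$
The inequality $A^2\le|c'|^{2l}|T^\top c|^2$ has an sos proof. For large $N$, the vector $c$ involves none of the probes in $Q_N$. Averaging over their Gaussians gives
$$\Lambda\big[(Q_N-|T^\top c|^2)^2\big]=\tfrac2N\,\Lambda|T^\top c|^4.$$
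For every polynomial $h$ in the profiles, two applications of Cauchy–Schwarz now give
$$\mathrm{Lim}\,\Lambda\big[h^2(A^2-|c'|^{2l}Q_N)\big]\le CN^{-1/2}\,(\mathbb Eh^8)^{1/4},\tag{5}$$
where $C$ does not depend on $h$ or $N$.

The contraction $\langle H_{l+1}(v),c\otimes c'^{\otimes l}\rangle$ is a fixed polynomial in $\langle c,v\rangle$, $\langle c',v\rangle$, $\langle c,c'\rangle$, and $|c'|^2$. The same polynomial defines the Wick product $:\!G_cG_{c'}^l\!:$ in $\mathcal G$. By (4), the left side of (5) equals $\mathbb E[h^2\Psi_N]$, where
$$\Psi_N=\mu\big(f(y_\theta):\!G_cG_{c'}^l\!:\big)^2-\mu(G_{c'}^2)^l\,\frac1N\sum_{N<k\le2N}\mu(G_cG_{\zeta_k})^2.$$
Polynomials are dense in $L^8$, so we may let $h$ approach the indicator of $\{\Psi_N>0\}$. This gives $\mathbb E(\Psi_N)_+\le CN^{-1/2}$. Hence $(\Psi_N)_+\to0$ almost surely along powers of two.

Since $G_{\zeta_k}\in\mathcal G_\theta$, we have $\mu(G_cG_{\zeta_k})^2\le\mu((\Pi_\theta G_c)^2)\,\mu(G_{\zeta_k}^2)$. Let $B$ be the lower limit of $\frac1N\sum_{N<k\le2N}\mu(G_{\zeta_k}^2)$ along powers of two. By Fatou's lemma, $B$ is almost surely finite. We conclude that
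$$\mu\big(f(y_\theta):\!GG'^l\!:\big)^2\le B\,\mu\big((\Pi_\theta G)^2\big)\,\mu(G'^2)^l\tag{6}$$
for $G=G_c$ and $G'=G_{c'}$. There are countably many choices of $\theta,f,l,c,c'$, so almost surely (6) holds for all of them. By continuity, it then holds for all $G,G'\in\mathcal G$.

Take $G^\perp\in\mathcal G$ orthogonal to $\mathcal G_\theta$, and $G'\in\mathcal G_\theta$. By (6), the derivative in $s$ of $\mu(f(y_\theta):\!(G'+sG^\perp)^{l+1}\!:)$ vanishes identically. Summing the $L^2$ expansion $e^{\mathrm iG+\mu(G^2)/2}=\sum_l\mathrm i^l:\!G^l\!:/\,l!$ gives
$$\mu\big(f(y_\theta)e^{\mathrm iG'+\mathrm isG^\perp}\big)=e^{-s^2\mu((G^\perp)^2)/2}\,\mu\big(f(y_\theta)e^{\mathrm iG'}\big).$$
This holds for all $f\in\mathcal F$ and all multiples of $G'$. Thus $G^\perp$ is independent of $(y_\theta,G')$ under $\mu$. If $G^\perp\ne0$, it has no atoms, so $\mu(y_\theta=G'+G^\perp)=0$. ∎

**Step 5: Comparing the angles.** Call a set $\{y_\theta=G\}$ of positive measure, with $G\in\mathcal G$, a *$\theta$-piece*. Distinct $\theta$-pieces are disjoint up to null sets, because nonzero elements of $\mathcal G$ have no atoms. Define
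$$\mathcal R_\theta=\bigcup_{\theta\text{-pieces }S}S\times S,\qquad\Gamma_\theta=\mu^{\otimes2}(\mathcal R_\theta)=\sum_{G\in\mathcal G}\mu(y_\theta=G)^2.$$

By Lemma B.2, the sum may be restricted to $\mathcal G_\theta$. Therefore $\Gamma_\theta$ is a fixed function of the marginal $\mu^\theta$ of $\mu$ on $y_\theta$ and the probe coordinates of $\theta$. This function is universally measurable: encoding each $G$ by a Cauchy sequence of rational combinations shows that its superlevel sets are analytic.

By Lemma B.1 and rotation invariance, the mixed moments of these coordinates over any number of columns do not depend on $\theta$. By uniqueness in Fact 3, neither does the law of $\mu^\theta$. Hence
$$\mathbb E\,\Gamma_\theta\text{ is the same for all }\theta\in\Theta.\tag{7}$$

Call a set $\{y_0=G,\ y_{\pi/2}=G'\}$ of positive measure, with $G,G'\in\mathcal G$, a *cell*. Let $\mathcal R_*$ be the union of $S\times S$ over all cells $S$, and let $\Gamma_*=\mu^{\otimes2}(\mathcal R_*)$.

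For $\theta\ne\theta'$, the pair $(y_\theta,y_{\theta'})$ is an invertible linear image of $(y_0,y_{\pi/2})$. Since $\mathcal G$ is a linear space, the non-null intersections of a $\theta$-piece with a $\theta'$-piece are exactly the cells. So $\mathcal R_\theta\cap\mathcal R_{\theta'}=\mathcal R_*$ up to null sets. The sets $\mathcal R_\theta\setminus\mathcal R_*$ are therefore pairwise disjoint, and
$$\sum_{\theta\in\Theta}(\Gamma_\theta-\Gamma_*)\le1.$$
This sum has infinitely many nonnegative terms, all with the same expectation by (7). Each term must vanish almost surely. Thus the $0$-pieces and the $\pi/2$-pieces both coincide with the cells.

Finally, put $d=y_0-G_{b_{I_1}}$ and $d'=y_{\pi/2}-G_{b_{I_2}}$. The sequence $(d(\Xi_j),d'(\Xi_j))_j$ has the same moments, and hence the same law, as the first two rows of $\hat D$. Each of $S=\{d=0\}$ and $S'=\{d'=0\}$ is null or a cell, so they are equal or disjoint up to null sets. Consequently,
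$$\Pr[\hat D_{12}=\hat D_{22}=\hat D_{21}=0,\ \hat D_{11}\ne0]=\mathbb E[\mu(S\cap S')\,\mu(S'\setminus S)]=0.\qquad∎$$

## Appendix C. Proof of Theorem 5: Low Outlier Rates

We prove the following for all sufficiently large $t$. If $\|\bar L-L^\star\|\le\Delta/2$ and $\Delta\ge2\sqrt t\,\sigma$, then every pseudo-expectation feasible in Step 2 of Algorithm 1 satisfies
$$\tilde{\mathbb E}\|L-L^\star\|^2\le\Delta^2/64.\tag{8}$$

This implies the theorem. Under these hypotheses the true solution is feasible, and (8) gives $\|\tilde{\mathbb E}L-L^\star\|\le\Delta/8$. The invariant $\|\bar L-L^\star\|\le\Delta/2$ holds initially and is therefore preserved when $\Delta$ is halved. At termination, $\Delta/2<\sqrt t\,\sigma$.

Suppose that (8) has counterexamples for arbitrarily large $t$. Rescale each so that $\Delta=1$, and put $D=L-L^\star$. Until the last paragraph, all inequalities have sos proofs of bounded degree.

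**Common inliers.** Let $\omega_{ij}=w_{ij}$ on $\mathcal I$ and $\omega_{ij}=0$ elsewhere. The constraints give
$$\mathrm{av}_j\omega_{ij}\ge p_1',\qquad\mathrm{av}_i\omega_{ij}\ge p_2',\qquad\omega_{ij}D_{ij}^2\le2/t+2\sigma^2\le3/t.\tag{9}$$

**Decomposing the difference.** Let $N=(\mathrm{av}_jv_jv_j^{\star\top})(\mathrm{av}_jv_j^\star v_j^{\star\top})^{-1}$, which is linear in the variables. Define
$$a_j=M(v_j-Nv_j^\star),\qquad b_i=M^{\star\top}u_i^\star-N^\top M^\top u_i.$$
Then $D=X-Z$, with $X_{ij}=\langle u_i,a_j\rangle$ and $Z_{ij}=\langle b_i,v_j^\star\rangle$. Since $\mathrm{av}_ja_jv_j^{\star\top}=0$,
$$\|X\|^2+\|Z\|^2=\|D\|^2\le2\|L-\bar L\|^2+2\|\bar L-L^\star\|^2\le5/2.$$
Lemma A.1(a) now yields
$$\mathrm{av}_j|a_j|^2+\mathrm{av}_i|b_i|^2\le5.\tag{10}$$

**Lemma C.1.** The families $(a_j)$ and $(b_i)$ are light.

*Proof.* Let $q=\min(p_1',p_2')$. Choose an even polynomial $P$, of degree $2s$, with $P(0)=1$ and $\mathbb EP(z)^2\le q/4$ for $z\sim N(0,1)$. One choice is
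$$P=\sum_{e\le s}h_{2e}(0)h_{2e}\Big/\sum_{e\le s}h_{2e}(0)^2$$
with $s$ large, where the $h_e$ are the orthonormal Hermite polynomials. It works because $\sum_eh_{2e}(0)^2=\sum_e\binom{2e}e4^{-e}$ diverges.

For some $C>0$ we have $1\le P(z)^2+Cz^2$ for all $z$. View this as an inequality in $z^2\ge0$ and homogenize its sos proof:
$$|a_j|^{4s}\le P_{ij}^2+C|a_j|^{4s-2}X_{ij}^2.$$
Here $P_{ij}=|a_j|^{2s}P(X_{ij}/|a_j|)$, which is a polynomial because $P$ is even.

Multiply by $\omega_{ij}$ and average over $i$. Lemma A.1(a) gives $\mathrm{av}_iP_{ij}^2\le\frac q2|a_j|^{4s}$, and (9) gives $\omega_{ij}X_{ij}^2\le2Z_{ij}^2+2$. With
$$A_j=|a_j|^2,\qquad B_j=\frac{4C}q\big(1+\mathrm{av}_iZ_{ij}^2\big),$$
we obtain $A_j^{2s}\le A_j^{2s-1}B_j$. Hence $A_j^k\le A_j^{k-1}B_j$ for $k\ge2s$. The identity
$$(k-1)A^k-kA^{k-1}B+B^k=(A-B)^2\sum_{e=0}^{k-2}(e+1)A^eB^{k-2-e}$$
then gives $A_j^k\le B_j^k$.

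Apply Lemma A.1(b) to the design $(v_j^\star)$ and the matrix with columns $b_i/\sqrt n$, whose squared norm is at most $5$ by (10). A binomial expansion gives
$$\mathrm{av}_jB_j^k\le(4C/q)^k(1+10k)^k.$$
For $k<2s$, use $A_j^k\le1+A_j^{2s}$. Thus $(a_j)$ is light. Exchanging rows and columns proves the same for $(b_i)$. ∎

**Conclusion.** Suppose $p_1'>1/2$. Since $(1-\omega_{ij'})(1-\omega_{i'j'})\ge0$, we have $\mathrm{av}_{j'}\omega_{ij'}\omega_{i'j'}\ge2p_1'-1$. Therefore
$$\mathrm{av}_{i',j'}\,\omega_{ij'}\omega_{i'j'}\omega_{i'j}\ge c_0:=p_2'(2p_1'-1)>0.$$
If instead $p_2'>1/2$, average over $i'$ first and take $c_0=p_1'(2p_2'-1)$.

Pass to a joint limit array $(\hat D,\hat\omega)$. By (9), $\hat\omega_{ij}\hat D_{ij}=0$ almost surely. Theorem 6, applied with the designs $(u_i)$ and $(v_j^\star)$, gives
$$c_0\,\tilde{\mathbb E}\|D\|^2\le\tilde{\mathbb E}\,\mathrm{av}_{i,j,i',j'}\,\omega_{ij'}\omega_{i'j'}\omega_{i'j}D_{ij}^2\longrightarrow\mathbb E\big[\hat\omega_{12}\hat\omega_{22}\hat\omega_{21}\hat D_{11}^2\big]=0.$$
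This contradicts the failure of (8). ∎

## Appendix D. Proof of Theorem 7: High Outlier Rates

Rescale so that $R=1$. Suppose there are counterexamples for arbitrarily large $t$, in which more than $\eta n^2$ lists fail.

**The objective covers the inliers.** The true solution, with weights $w^\star$, is feasible. Mix it into $\tilde{\mathbb E}$ with weight $\tau$. Each objective term with $w^\star_{ij}=1$ becomes $\tau$, and every other term falls by at most $\tau^2$. Near-optimality gives
$$\mathrm{av}_{ij}\,w^\star_{ij}\big(\tau-\min(\tau,\tilde{\mathbb E}w_{ij})\big)\le2\tau^2.$$
So at most $4\tau n^2$ entries have $w^\star_{ij}=1$ and $\tilde{\mathbb E}w_{ij}<\tau/2$. Fix $m\ge\ell+1$ with $(1-\tau/2)^m\le\tau$. Then
$$\mathrm{av}_{ij}\,w^\star_{ij}(1-\tilde{\mathbb E}w_{ij})^m\le5\tau.\tag{11}$$

**Independent copies.** Take the product of $m$ copies of $\tilde{\mathbb E}$, with matrices $(L^s,w^s)$ for $s\in[m]$. It satisfies the constraints of all copies, because tensor products of positive semidefinite matrices are positive semidefinite. Include the true solution under the index $s=\star$.

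By Lemma A.1(b), the families $(M^sv_j^s)$ and $(M^{s\top}u_i^s)$ are light. We may therefore pass to a joint limit array $(\hat L^s,\hat w^s)_s$, and Theorem 6 applies to every difference $L^s-L^{s'}$. The constraints give $(2w^s_{ij}-1)^{2k}\le1$ and $(w^s_{ij}w^{s'}_{ij})^2(L^s_{ij}-L^{s'}_{ij})^2\le4/t$. Hence, almost surely,
$$0\le\hat w^s_{11}\le1,\qquad\hat w^s_{11}\hat w^{s'}_{11}(\hat L^s_{11}-\hat L^{s'}_{11})=0.\tag{12}$$

**Lemma D.1.** Let $\mathcal O$ be the $\sigma$-algebra generated by all entries at positions other than $(1,1)$.

(a) $\mathbb E[\hat w^s_{11}\mid\mathcal O]=\alpha$ for every $s$.

(b) Each event $\{\hat L^s_{11}=\hat L^{s'}_{11}\}$ belongs to $\mathcal O$, up to a null set.

*Proof.* For an $N\times N$ matrix $X$ and numbers $F_i,F'_j\in[-1,1]$, two applications of Cauchy–Schwarz give
$$(\mathrm{av}_{ij}X_{ij}F_iF_j')^4\le\Box(X).\tag{13}$$

(a) Let $F$ and $F'$ be indicators depending on finitely many entries, outside column 1 and outside row 1 respectively. Replace row 1 by each of $N$ unused rows, and column 1 by each of $N$ unused columns. The $N^2$ resulting copies of $(\hat w^s_{11}-\alpha)FF'$ have the same expectation. The copy of $F$ depends only on the chosen row, and the copy of $F'$ only on the chosen column. By (13) and Jensen's inequality,
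$$\big(\mathbb E[(\hat w^s_{11}-\alpha)FF']\big)^4\le\mathbb E\prod_{i,j\le2}(\hat w^s_{ij}-\alpha)+O(1/N).$$
The quasirandomness constraint makes the first term on the right at most zero. Now let $N\to\infty$. The events with indicators $FF'$ form a $\pi$-system generating $\mathcal O$, which proves (a).

(b) Call a zero of $\hat L^s-\hat L^{s'}$ *isolated* if it lies in no all-zero $2\times2$ submatrix. Let $X$ be the indicator array of isolated zeros. Its $N\times N$ corner has $\Box(X)\le2/N$, since only degenerate rectangles contribute. By (13) and exchangeability, $\Pr[X_{11}=1]=0$. Together with Theorem 6, this shows that almost surely the entry $(1,1)$ vanishes exactly when the entries $(1,j),(i,j),(i,1)$ vanish for some $i,j\ge2$. That event belongs to $\mathcal O$. ∎

**At most $\ell$ values occur.** Let $\mathcal S$ be the event that $\hat L^1_{11},\dots,\hat L^{\ell+1}_{11}$ are distinct. On $\mathcal S$, (12) gives $\sum_{s\le\ell+1}\hat w^s_{11}\le1$. By Lemma D.1, $(\ell+1)\alpha\Pr[\mathcal S]\le\Pr[\mathcal S]$. Since $(\ell+1)\alpha>1$, we get $\Pr[\mathcal S]=0$.

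**The true value occurs.** Let $\mathcal N$ be the event that $\hat L^s_{11}\ne\hat L^\star_{11}$ for all $s\in[m]$. Lemma D.1, (12), and (11) give
$$\alpha\Pr[\mathcal N]=\mathbb E[\hat w^\star_{11}\mathbf 1_{\mathcal N}]\le\mathbb E\Big[\hat w^\star_{11}\prod_{s\le m}(1-\hat w^s_{11})\Big]\le5\tau.$$
Thus $\Pr[\mathcal N]\le\eta/2$.

**Rounding.** Choose $(i,j)$ uniformly, and draw $z^1,\dots,z^m$ independently from $\nu_{ij}$. The moments of $(L^\star_{ij},z^1,\dots,z^m)$ converge to those of $(\hat L^\star_{11},\hat L^1_{11},\dots,\hat L^m_{11})$. The limit is determined by its moments, so the laws converge weakly.

Let $\kappa_{ij}$ be the $\nu_{ij}$-mass farther than $\eta/2$ from the output list. By optimality of the list, any $\ell$ points leave at least this much mass uncovered. Hence $\ell+1$ draws are pairwise more than $\eta/2$ apart with probability at least $\kappa_{ij}^\ell$. Since $\Pr[\mathcal S]=0$, the portmanteau theorem gives $\mathrm{av}_{ij}\kappa_{ij}^\ell\to0$, and so $\mathrm{av}_{ij}\kappa_{ij}\to0$.

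Let $\rho_{ij}$ be the $\nu_{ij}$-mass within $\eta/2$ of $L^\star_{ij}$. The portmanteau theorem also gives
$$\limsup_t\,\mathrm{av}_{ij}(1-\rho_{ij})^m\le\Pr[\mathcal N]\le\eta/2.$$
If the list at $(i,j)$ fails, then $\rho_{ij}\le\kappa_{ij}$, and so $1\le(1-\rho_{ij})^m+m\kappa_{ij}$. The fraction of failed lists is therefore at most $\eta/2+o(1)$, a contradiction. ∎
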